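# The Price of Symmetric Mixing in Decentralized Learning under Broadcast Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many collision-free transmission slots decentralized learning needs in a wireless broadcast network when its mixing matrices are chosen optimally. Decentralized parallel SGD (D-PSGD) requires symmetric matrices. Stochastic gradient push (SGP) allows directed links, and Nguyen and He found experimentally that this freedom saves slots. We determine how much it can save, measuring convergence by gradient norm plus consensus error in the worst case over smooth objectives.

On every $n$-node topology, the optimum over all time-varying symmetric designs is determined, within a factor $O(\log^4 n)$, by a combinatorial parameter that we call the escape time. Any SGP design whose push-sum weights never exceed $\kappa$ improves on this optimum by a factor of at most $O(\kappa\log^4 n)$. Directed links alone are therefore worth only a polylogarithmic factor, and any larger gain must come from concentrating weight. The factor $\kappa$ is tight up to logarithms for every $1\le\kappa\le n$. The proof converts SGP designs into pairwise symmetric ones. On geometric networks it also gives a polynomial-time design within a polylogarithmic factor of the symmetric optimum.

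## 1 Introduction

In *decentralized federated learning (DFL)*, nodes train a common model by alternating local gradient steps with weighted averaging among neighbors [2]. The averaging weights form the *mixing matrix*.

In a wireless network, each nonzero off-diagonal weight calls for a transmission, and interfering transmissions need separate slots. The mixing matrices thus determine both the number of iterations and the duration of each. Most designs target D-PSGD, whose matrices are symmetric [5, 6]. Nguyen and He [1] proposed designing for SGP [3] instead, so that links can be activated in one direction only. They report savings of 11–45%.

Their design minimizes an upper bound that is exponential in the diameter of the activated graph. This leaves two basic questions open. How many slots does the best design need? How much of any saving is due to directed links?

The second question cannot be answered by symmetrizing matrices one at a time. A broadcast to $d$ neighbors takes one slot, while its reversal takes $d$. Replacing $W$ by $(W+W^\top)/2$ turns directed transport into slow diffusion. Packet forwarding is also unavailable, because each node stores just one parameter vector.

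We show that a whole schedule can nevertheless be symmetrized. The overhead is polylogarithmic, multiplied by the largest push-sum weight that the schedule uses.

### 1.1 Related Works

**Mixing matrix design.** The best static symmetric matrix solves a semidefinite program [8]. MATCHA [5] and BASS [6] optimize distributions over symmetric matrices, and [1] optimizes a static directed graph. These methods are not compared with the optimum over all matrix sequences. Koloskova et al. [7] bound the convergence of D-PSGD for a given sequence, and prove a lower bound for static matrices.

**Lower bounds for decentralized learning.** Optimal complexities have been studied in terms of communication rounds [14], link delays and bandwidths [15, 16], and the spectral gap and equilibrium skewness of a given column-stochastic matrix [17]. Those works optimize over algorithms and do not model interference. Here, as in [1], the algorithm is fixed and the matrices are free.

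**Averaging and routing.** Swaps along matchings can route permutations [12], and weights other than $1/2$ can accelerate deterministic gossip [13]. Lifted Markov chains reach the multicommodity flow bound by adding states [10], and pseudo-lifting passes it by gathering mass at a root [11]. Olesker-Taylor and Zanetti [9] bypass vertex bottlenecks by weighting tree edges according to subtree sizes. Our SGP construction uses their weighting. The contrast between routing and aggregation in wireless networks goes back to [18, 19], and aggregation schedules are studied in [20].

Our proofs use the cut-matching game of Khandekar, Rao and Vazirani [21], time-expanded flows [22], and random delays [23]. The new steps extract a flow from a learning guarantee and realize that flow by symmetric exchanges without buffers.

### 1.2 Summary of Contributions

1) We determine the optimal convergence time of D-PSGD on every topology, within a factor $O(\log^4 n)$. The lower bound, divided by $\kappa$, holds for all time-varying and randomized SGP designs with weights at most $\kappa$ (Theorem 3.1).

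2) We bound the optimum of unrestricted SGP from both sides by aggregation times (Theorem 3.3). We also show that the factor $\kappa$ is tight (Corollary 6.1).

3) On geometric networks of arbitrary density, we reduce the symmetric optimum to a cut formula (Theorem 4.4).

4) We give an algorithm that constructs the symmetric designs (Theorem 5.1).

**Roadmap.** Section 2 sets up the problem and Section 3 states the main results. Section 4 simplifies the objective, Section 5 gives the algorithm, Section 6 evaluates the bounds on specific topologies, and Section 7 concludes. **Proofs are in Appendix A.**

## 2 Background and Problem Formulation

### 2.1 Learning Objective

The base topology $G=(V,E)$ is connected and bidirected, with $n\ge2$ nodes. Node $i$ holds a function $f_i$, and the goal is to minimize $f=\frac1n\sum_i f_i$. We write $J=\frac1n\mathbf 1\mathbf 1^\top$. Norms are Euclidean or spectral unless marked, and $\tilde\Theta$ hides powers of $\log n$.

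### 2.2 Learning Algorithms

A *mixing matrix* is a nonnegative column-stochastic matrix $W$ such that, for $i\ne j$, $W_{ij}>0$ only if $(j,i)\in E$. In that case $W$ *activates* the link $(j,i)$.

SGP combines gradient steps with push-sum [4]. It starts from $x_i^{(0)}=0$ and $w_i^{(0)}=1$ and computes

$$
z_i^{(t)}=\frac{x_i^{(t)}}{w_i^{(t)}},\qquad y_i^{(t)}=z_i^{(t)}-\frac{\eta\, g_i^{(t)}}{w_i^{(t)}},
$$

$$
x_i^{(t+1)}=\sum_j W^{(t)}_{ij}w_j^{(t)}y_j^{(t)},\qquad w^{(t+1)}=W^{(t)}w^{(t)}.
$$

Here $g_i^{(t)}$ is a stochastic gradient of $f_i$ at $z_i^{(t)}$, and $y_i^{(t)}$ is the de-biased model that node $i$ transmits. The *weights* $w_i^{(t)}$ must stay positive, and they always sum to $n$. With symmetric matrices all weights equal 1, and SGP is D-PSGD.

### 2.3 Assumptions for Convergence

We assume the following.

1. Each $f_i$ is $L$-smooth.
2. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.
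3. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.
4. $f(0)-\inf f\le F$.

Let $\bar x^{(t)}=\frac1n\sum_i x_i^{(t)}$. A run of $T$ iterations achieves *$\epsilon$-convergence* if

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla f(\bar x^{(t)})\|^2+\frac{L^2}{n}\sum_i\|y_i^{(t)}-\bar x^{(t+1)}\|^2\Big]\le\epsilon. \tag{1}
$$

**Remark:** The criterion in [1] has only the first term. No node holds $\bar x^{(t)}$, so we add a consensus term, as is common in decentralized complexity theory [24]. Our lower bounds use this term.

One could instead measure $z_i^{(t)}-\bar x^{(t)}$. The upper bounds then remain valid. So do the lower bounds, with other constants, provided $\eta L\zeta\le\sqrt\epsilon\min_{i,t}w_i^{(t)}$. Under that condition the two root-mean-square errors differ by at most $\sqrt\epsilon/L$ on the instance of Lemma A.3.

### 2.4 Cost Model

Let $\mathcal I\supseteq E$ be a symmetric interference relation. The main model of [1] is $\mathcal I=E$. Two links $(i,j)$ and $(k,l)$ can share a slot exactly when

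1. $i\ne l$ and $j\ne k$, and
2. either $i=k$, or $(i,l),(k,j)\notin\mathcal I$.

For a link set $E'$, let $\tau(E')$ be the least number of slots that accommodate it. Let $\tau(W)$ be this number for the links activated by $W$. Only communication is charged, so the identity matrix costs nothing.

### 2.5 Design Objective

A *design* consists of $\eta>0$, $T$, and matrices $W^{(0)},\dots,W^{(T-1)}$. The matrices may be random, but they do not depend on the objectives or the samples. The design is *valid* if (1) holds on every instance satisfying assumptions 1–4. Its *cost* is $\mathbb E\sum_t\tau(W^{(t)})$. We compare two optima:

- $S^*_{\rm sym}$ is the infimum cost of valid designs with symmetric matrices.
- $S^*_\kappa$ is the infimum cost of valid designs in which no weight ever exceeds $\kappa$.

The case $\kappa=1$ allows all doubly stochastic matrices on directed graphs. The case $\kappa=n$ is unrestricted SGP. Throughout, we assume $\epsilon\le\min\{\zeta^2,\,2^{-16}LF\}$ and write

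$$
N:=\frac{LF\zeta}{\epsilon^{3/2}}\ \ge\ 2^{16}.
$$

### 2.6 Motivating Example

The motivating topology of [1] is a windmill: $m$ disjoint cliques of $d$ nodes, and a hub adjacent to all of them. Under symmetric mixing the hub receives at most one node's worth of data per slot, so mixing the cliques takes $\Omega(md)$ slots.

Under SGP, each clique can collect half of its weight at one node and pass it to the hub in one slot. Collecting and returning the weight takes $O(m+d)$ slots. This schedule uses both one-way links and unequal weights. We will see that the saving is due to the weights.

## 3 Convergence Analysis

**Definition 1.** A pair $(A,U)$ is *admissible* if $\emptyset\ne A\subseteq U\subseteq V$ and $|U|\le\min\{n/2,\,4|A|\}$.

An *escape plan* for $(A,U)$ places $q\ge1$ tokens on nodes of $A$ and moves them in steps, ending with all of them outside $U$. In a step, each token stays or crosses one link. No node may hold two tokens before or after a step.

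The *cost* $c$ of the plan is the sum over steps of $\tau$ of the links crossed. Its *ratio* is $|A|c/q$. The *escape time* of $G$ is

$$
\Lambda(G):=\max_{(A,U)\text{ admissible}}\ \min_{\text{plans}}\ \frac{|A|\,c}{q}.
$$

Moving one token along a shortest path shows that $\Lambda(G)\le n^2$.

**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ such that, for every topology and every $\kappa\in[1,n]$,*

$$
c_1\,\frac{\Lambda(G)}{\kappa}\,N\ \le\ S^*_\kappa\ \le\ S^*_{\rm sym}\ \le\ c_2\,\Lambda(G)\,N\log^4 n .
$$

*The upper bound is attained by matrices in which disjoint pairs of neighbors swap or average their models.*

**Corollary 3.2.** *On every topology, $S^*_{\rm sym}=O(\kappa\log^4 n)\cdot S^*_\kappa$. In particular, directed doubly stochastic designs outperform symmetric ones by a factor of at most $O(\log^4n)$.*

The next result describes what large weights can achieve.

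**Definition 2.** An *aggregation schedule* for $X\subseteq V$ with root $r\in X$ is a sequence of slots in which each node of $X\setminus\{r\}$ transmits once, over a single link. The receiver must be $r$ or a node of $X$ that transmits later. Let $\alpha(G)$ be the least length of such a schedule with $X=V$, and $\alpha'(G)$ the least length with $|X|>n/4$.

**Theorem 3.3.** *On every topology,*

$$
\Omega\big(\alpha'(G)\,N/\log n\big)\ \le\ S^*_n\ \le\ O\big(\alpha(G)\,N\log n\big).
$$

*Moreover, $S^*_\kappa=O\big(\alpha(G)^2\,nN/\kappa\big)$ for $2\le\kappa\le n$.*

**Remark:** The designs in Theorem 3.3 activate one matching per iteration. Activating the reverse links as well would at most double their cost. Their advantage therefore does not depend on the activated graph being directed.

## 4 Simplification of Design Objective

### 4.1 Reduction to One Block

A finite sequence of mixing matrices is a *halving block* if it has two properties:

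- Its weights, started from $\mathbf 1$, stay at least $1/2$ and return to $\mathbf 1$.
- Its product $\Phi$ satisfies $\|\Phi-J\|\le1/2$.

**Lemma 4.1.** *A halving block that uses $H$ slots yields a valid design of cost $O(HN)$. The design repeats the block, padded with identity matrices.*

The argument is standard, and for symmetric blocks the gradient part follows from [7]. We include a proof to cover unequal weights and the consensus term.

### 4.2 From Fractional Transport to Tokens

Reversing a broadcast is expensive, but reversing unicast transmissions is not.

**Lemma 4.2.** *If the links of $E'$ have distinct transmitters, then their reversals fit in $\tau(E')$ slots.*

Given link sets $E_1,\dots,E_m$, a *trajectory* is a sequence $v_0,\dots,v_m$ with $v_k=v_{k-1}$ or $(v_{k-1},v_k)\in E_k$ for each $k$. A *backward trajectory* has $(v_k,v_{k-1})\in E_k$ in the second case.

**Lemma 4.3.** *Let $(A,U)$ be admissible. Suppose trajectories from $A$ to $V\setminus U$ carry total mass $q>0$, and those with $v_k=v$ carry mass at most $\ell$, for every $v$ and $k$. Then some escape plan has at least $q/\ell$ tokens and cost at most $\sum_k\tau(E_k)$. The same holds for backward trajectories.*

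### 4.3 Closed-form Design Objective

Let $\mathrm{cap}(U)$ be the largest number of links from $U$ to $V\setminus U$ that have distinct transmitters and can share a slot. Define

$$
\Gamma(G):=\max_{0<|U|\le n/2}\frac{|U|}{\mathrm{cap}(U)}.
$$

Fix a guard distance $\delta>0$. A network is *geometric* if its nodes are points in the plane, $E$ joins nodes at distance at most 1, and $\mathcal I$ joins nodes at distance at most $1+\delta$. The placement is arbitrary.

**Theorem 4.4.** *On every topology, $\Lambda(G)\ge\Gamma(G)$. On geometric networks, $\Lambda(G)=O(\Gamma(G)\log^3n)$, with a constant depending only on $\delta$. For these networks, $S^*_{\rm sym}=\tilde\Theta(\Gamma(G)N)$.*

## 5 Mixing Matrix Design

### 5.1 Design Algorithm

**Algorithm 1** builds a symmetric halving block from a routine that supplies escape plans. Let $\Phi$ be the product of the matrices chosen so far, initially the identity. Let $r_i$ be the rows of $\Phi-J$, and put $\Psi=\sum_i\|r_i\|^2$. The algorithm repeats the following round while $\Psi>1/4$.

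**Step 1: Find two groups that disagree.** Draw a standard Gaussian vector $\xi$ and set $u_i=\langle r_i,\xi\rangle$. Redraw until

$$
\|u\|^2\ge\Psi/2\quad\text{and}\quad (u_i-u_j)^2\le2\ln(24n^2)\,\|r_i-r_j\|^2\ \text{ for all } i,j. \tag{2}
$$

Subtract a median from $u$, and let $p\ge0$ be whichever of the positive and negative parts has larger norm. For $k\ge0$, put $A_k=\{i:p_i\ge2^{-k}\max_jp_j\}$. Choose $k$ to maximize $4^{-k}|A_k|$, and set $(A,U)=(A_k,A_{k+1})$.

**Step 2: Obtain a plan.** Get an escape plan for $(A,U)$. Whenever the moves of a step contain a directed cycle, cancel that cycle and rename its tokens. Delete idle steps. The moves of each step now form node-disjoint directed paths, which we call *chains*.

**Step 3: Break the chains.** Keep each token independently with probability $1/2$. Redraw until at least half are kept and every chain of kept tokens has fewer than $D=\lceil\log_2(8n^3)\rceil$ tokens. Split each step into $D$ substeps. In substep $j$, the $j$-th token from the front of each chain moves.

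**Step 4: Swap until first contact.** Put on each node a card bearing its name. The cards at the starting nodes of kept tokens are *active*, and the cards outside $U$ are *fresh*. When the token of an active card is due to move from $v$ to $v'$, do one of the following.

- If the card at $v'$ is fresh, then $v$ and $v'$ average their values. The two cards become *paired*, stay where they are, and cease to be active or fresh.
- Otherwise, $v$ and $v'$ swap their values and their cards.

Each substep defines one symmetric matrix. Append these matrices to the block and update $\Phi$.

### 5.2 Algorithm Analysis

#### 5.2.1 Performance Analysis

**Theorem 5.1.** *Suppose every supplied plan has ratio at most $\Lambda'\le n^2$. Then Algorithm 1 returns a symmetric halving block that uses $O(\Lambda'\log^4n)$ slots.*

#### 5.2.2 Complexity Analysis

There are $O(\Lambda'\log^3n)$ rounds, and each draw succeeds with constant probability. Apart from the plan routine, the expected running time is thus polynomial in $n$. The routine is efficient in two cases.

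- Given a deterministic valid SGP design of cost $S$ with its slot assignments, compute a time-expanded maximum flow for every interval of iterations. By the proof of Theorem 3.1, the best resulting plan has ratio $O(\kappa S/N)$. This takes time polynomial in $n$ and $T$. If the ratio exceeds $n^2$, use a shortest path instead.
- On a geometric network, run the construction in the proof of Theorem 4.4 with each power of two up to $n$ as a guess for $\Gamma$. Keep the best plan.

### 5.3 Illustrative Example

On an even ring, let $A=U$ be an arc of $n/2$ nodes. Shifting all its tokens $n/2$ times gives a plan of cost $O(n)$. The tokens form one chain, so carrying out each shift from front to back would take $n/2$ substeps. After Step 3, it takes $O(\log n)$. In Step 4, each active card travels until it meets a fresh one, so $\Omega(n)$ pairs are averaged across the cut in $O(n\log n)$ slots.

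## 6 Performance Evaluation

Our evaluation is analytical, with $\mathcal I=E$. The *clustered grid* has $d$ nodes at each point of an $m\times m$ unit lattice, with links up to distance 1. We take $m\ge2$.

**Corollary 6.1.** *The following values hold up to polylogarithmic factors.*

| Topology | $S^*_{\rm sym}/N$ and $S^*_1/N$ | $S^*_n/N$ | Gain of SGP |
|---|---|---|---|
| Path | $n$ | $n$ | $1$ |
| Windmill | $md$ | $m+d$ | $\min\{m,d\}$ |
| Clustered grid | $md$ | $m+d$ | $\min\{m,d\}$ |
| Complete binary tree | $n$ | $1$ | $n$ |

*On the complete binary tree, $S^*_\kappa=\tilde\Theta(nN/\kappa)$ for every $\kappa\in[1,n]$.*

A single topology therefore makes Corollary 3.2 tight, up to logarithms, for all $\kappa$. On a windmill with $m=d$, optimal SGP gains a factor $\tilde\Theta(\sqrt n)$, while designs with bounded weights gain only a polylogarithmic factor.

## 7 Conclusion

We characterized the best symmetric mixing design on every broadcast topology. Up to logarithms, the advantage of SGP over it is at most the peak push-sum weight. This is consistent with the constant-factor savings measured in [1], and it shows that polynomial savings require weight to be concentrated.

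We have not optimized constants or logarithmic exponents. Two questions remain open: whether the lower bounds have analogues without the consensus term in (1), and what $S^*_n$ is when $\alpha'$ is much smaller than $\alpha$.

## A Appendix

### A.1 Proof of Theorem 3.1

Fix a valid design of cost $S$, and put

$$
\beta=\frac{\eta L\zeta}{32\sqrt\epsilon},\qquad P^{(t)}_{ij}=\frac{W^{(t-1)}_{ij}\,w_j^{(t-1)}}{w_i^{(t)}}\quad(t\ge1).
$$

The row-stochastic matrices $P^{(t)}$ are the usual time reversal of push-sum. They satisfy $z^{(t)}=P^{(t)}y^{(t-1)}$.

Launch one random walk from every pair $(i,t)$ with $0\le t<T$. A walk at $(i,t)$ *stops* there with probability $\beta/(w_i^{(t)}+\beta)$. Otherwise, if $t\ge1$, it *steps* to $(j,t-1)$ with probability $P^{(t)}_{ij}$, and if $t=0$, it *expires* at $i$. A walk *ends* at the node where it stops or expires.

The *mass* of a class of walks is their expected number given the matrices. The symbol $\mathbb E$ averages over the matrices.

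#### A.1.1 Main Theorem Proof

The middle inequality holds because symmetric designs have unit weights. The upper bound follows from Theorem 5.1 with $\Lambda'=\Lambda(G)$, together with Lemma 4.1.

For the lower bound, suppose all weights are at most $\kappa$, and fix an admissible pair $(A,U)$. Let $\ell=1+\kappa/\beta$.

By Lemma A.3, the walks from $A$ that end outside $U$ have expected mass at least $T|A|/4$. Such a walk takes at least one step, and any walk does so with probability at most $\kappa/(\kappa+\beta)$. Hence $\kappa/(\kappa+\beta)\ge1/4$, that is, $\ell\le4\kappa/\beta$.

Let $M=\lceil3\ell\rceil\le4\ell$. Every stopping probability is at least $1/\ell$, so a walk takes more than $M$ steps with probability at most $e^{-3}<1/8$. Call a walk *good* if it starts in $A$, ends outside $U$, and takes at most $M$ steps. Good walks have expected mass at least $T|A|/8$.

Let $q_k$ be the mass of good walks launched at times in $[kM,(k+1)M)$. These walks stay within the *window* $[(k-1)M,(k+1)M)\cap[0,T)$. Let $c_k$ be the total slot cost of the matrices in this window. Each iteration lies in at most two windows, so $\mathbb E\sum_kc_k\le2S$. Comparing the two expectations, some realization has a window with

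$$
q_k>0,\qquad \frac{c_k}{q_k}\le\frac{16S}{T|A|}. \tag{3}
$$

Extend the walks counted by $q_k$ to the whole window, by letting them wait at their first node before launch and at their last node after stopping. Read in decreasing time, they are backward trajectories.

At any node and time, the walks not yet launched have mass at most $M$. By Lemma A.2, those in progress have mass at most $\ell$, and those already stopped have mass at most $2M$. The total is at most $13\ell$.

Lemma 4.3 now gives a plan with at least $q_k/(13\ell)$ tokens and cost at most $c_k$. By (3) and Lemma A.1, its ratio is at most

$$
\frac{208\,\ell S}{T}\le\frac{832\,\kappa S}{\beta T}\le2^{18}\,\frac{\kappa S}{N}.
$$

Since $(A,U)$ was arbitrary, $S\ge2^{-18}\Lambda(G)N/\kappa$. ∎

#### A.1.2 Supporting Lemmas

**Lemma A.1.** $\beta T\ge N/256\ge256$.

*Proof.* Give every node the same function $f$ on $\mathbb R$, with exact gradients. Let $f'=-2\sqrt\epsilon$ up to the point $F/(4\sqrt\epsilon)$. Beyond it, let $f'$ rise with slope $L$ to zero and remain zero. Then $f(0)-\inf f=F/2+2\epsilon/L\le F$.

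The mean $\bar x^{(t)}$ increases by at most $2\eta\sqrt\epsilon$ per iteration. If $\eta T\le F/(8\epsilon)$, then $f'(\bar x^{(t)})^2=4\epsilon$ for all $t<T$, contradicting (1). So $\eta T>F/(8\epsilon)$, and the claim follows from the definition of $\beta$. ∎

**Lemma A.2.** *The walks that visit $(j,s)$ have mass at most $1+w_j^{(s)}/\beta$. Of this, at most $1$ stops there and at most $w_j^{(s)}/\beta$ does not.*

*Proof.* Use downward induction on $s$. At $s=T-1$ the visiting mass is 1. For smaller $s$ it is at most

$$
1+\sum_i\frac{w_i^{(s+1)}}{\beta}P^{(s+1)}_{ij}=1+\frac{w_j^{(s)}}\beta\sum_iW^{(s)}_{ij}=1+\frac{w_j^{(s)}}\beta .
$$

Multiplying by the probabilities of stopping and of not stopping gives the other two bounds. ∎

**Lemma A.3.** *For every admissible $(A,U)$, the walks that start in $A$ and end outside $U$ have expected mass at least $T|A|/4$.*

*Proof.* Let $\theta=\mathbf 1_U-(|U|/n)\mathbf 1$. Then $\sum_i\theta_i=0$ and $\|\theta\|^2\le4|A|$.

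Run the design on $f_i(x)=-\theta_ix$ with exact gradients. Here $f\equiv0$ and $\bar x^{(t)}=0$. The assumptions hold once $\theta$ is rescaled to norm $\zeta\sqrt n$, and the iterates are linear in $\theta$. Viewing $y$ as a vector indexed by pairs $(i,t)$, condition (1) therefore gives

$$
\mathbb E\|y\|^2\le\frac{T\epsilon}{L^2\zeta^2}\,\|\theta\|^2. \tag{4}
$$

The local update $y_i^{(t)}=z_i^{(t)}+\eta\theta_i/w_i^{(t)}$ can be rewritten as

$$
y_i^{(t)}=\frac{w_i^{(t)}}{w_i^{(t)}+\beta}\,z_i^{(t)}+\frac{\beta}{w_i^{(t)}+\beta}\Big(y_i^{(t)}+\frac\eta\beta\theta_i\Big). \tag{5}
$$

Let $K$ be the matrix of probabilities that the walk from $(i,t)$ stops at $(j,s)$. Let $K_0$ be the matrix of probabilities that it expires at $j$. Put $\hat\theta(j,s)=\theta_j$. Unrolling (5) with $z^{(t)}=P^{(t)}y^{(t-1)}$ and $z^{(0)}=0$ gives

$$
y=K\big(y+\tfrac\eta\beta\hat\theta\big).
$$

Both $K$ and $K_0$ have row sums at most 1. By Lemma A.2, their column sums are at most $1$ and $1/\beta$ respectively. The Schur test gives $\|K\|\le1$ and $\|K_0\|\le\beta^{-1/2}$. Using (4) and Lemma A.1,

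$$
\mathbb E\|K\hat\theta\|\le\frac{2\beta}\eta\,\mathbb E\|y\|\le\frac{\sqrt T\|\theta\|}{16},\qquad \|K_0\theta\|\le\frac{\sqrt T\|\theta\|}{16}.
$$

The walk from $(i,t)$ ends in $U$ with probability $|U|/n+(K\hat\theta+K_0\theta)(i,t)$. Sum over $i\in A$ and all $t$, and apply Cauchy–Schwarz. The expected mass of walks from $A$ that end in $U$ is at most

$$
\frac{T|A|}2+\sqrt{T|A|}\cdot\frac{\sqrt T\cdot2\sqrt{|A|}}{8}=\frac34T|A|. \qquad\blacksquare
$$

### A.2 Other Supporting Proofs

**Proof of Lemma 4.1.** Pad the block to a length $B\ge\sigma^2/\epsilon$. Set $\lambda=\sqrt\epsilon/(1000\zeta)\le10^{-3}$ and $\eta=\lambda/(BL)$. Repeat the block $\lceil4000N\rceil$ times, so that $\eta T\ge4F/\epsilon$.

*Contraction.* For an array $e=(e_i)$, let $|e|_t^2=\sum_i\|e_i\|^2/w_i^{(t)}$. Cauchy–Schwarz and column-stochasticity give $|W^{(t)}e|_{t+1}\le|e|_t$. A full block at least halves the norm of a zero-sum array. Any $k$ consecutive iterations thus multiply that norm by at most $\rho_k=4\cdot2^{-k/B}$. We have $\sum_k\rho_k\le8B$ and $\sum_k\rho_k^2\le32B$.

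*Consensus error.* Let $\bar g^{(t)}$ be the mean stochastic gradient, and define

$$
e_i^{(t)}=w_i^{(t)}\big(y_i^{(t)}-\bar x^{(t+1)}\big),\qquad d_i^{(t)}=g_i^{(t)}-w_i^{(t)}\bar g^{(t)}.
$$

Then $e^{(0)}=-\eta d^{(0)}$ and $e^{(t)}=W^{(t-1)}e^{(t-1)}-\eta d^{(t)}$. The linear map $g\mapsto d$ produces zero-sum arrays, and it satisfies

$$
|d|_t^2=\sum_i\|g_i\|^2/w_i^{(t)}-n\|\bar g\|^2\le2\sum_i\|g_i\|^2.
$$

Define

$$
Q_t=\frac{L^2}n\mathbb E|e^{(t)}|_t^2,\qquad R_t=\mathbb E\|\nabla f(\bar x^{(t)})\|^2,\qquad a_t=\frac1n\sum_i\mathbb E\|\nabla f_i(z_i^{(t)})\|^2,
$$

and put $Q_{-1}=0$. The weights are at least $1/2$, so the consensus term in (1) is at most $2Q_t$. By contraction, we also have $\frac{L^2}n\sum_i\mathbb E\|z_i^{(t)}-\bar x^{(t)}\|^2\le2Q_{t-1}$. Assumptions 1 and 3 then give

$$
a_t\le6Q_{t-1}+3\zeta^2+3R_t.
$$

Unroll the recursion for $e^{(t)}$ and split each gradient into its conditional mean and its noise. Noise terms at different times are orthogonal in expectation, so

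$$
Q_t\le4\eta^2L^2\Big(8B\sum_{s\le t}\rho_{t-s}a_s+32B\sigma^2\Big).
$$

Writing bars for time averages,

$$
\bar Q\le256\lambda^2(6\bar Q+3\zeta^2+3\bar R)+128\lambda^2\epsilon .
$$

By the choice of $\lambda$, this implies $\bar Q\le(\bar R+\epsilon)/1000$.

*Descent.* Smoothness and $\eta L\le1$ give

$$
\mathbb Ef(\bar x^{(t+1)})\le\mathbb Ef(\bar x^{(t)})-\tfrac\eta2R_t+\eta Q_{t-1}+\tfrac12L\eta^2\sigma^2 .
$$

Summing yields $\bar R\le2F/(\eta T)+2\bar Q+L\eta\sigma^2\le0.501\epsilon+2\bar Q$. Hence $\bar R\le0.51\epsilon$ and $\bar R+2\bar Q\le\epsilon$. ∎

**Proof of Lemma 4.2.** Suppose $(i,j)$ and $(k,l)$ share a slot and $i\ne k$. Then $i\ne l$, $j\ne k$, and $(i,l),(k,j)\notin\mathcal I$. Since $\mathcal I$ is symmetric, $(j,i)$ and $(l,k)$ can also share a slot. ∎

**Proof of Lemma 4.3.** Dividing the masses by $\ell$ gives a single-commodity flow of value $q/\ell$ in the time-expanded graph, with capacity 1 at each vertex $(v,k)$. By integrality of maximum flow, there are at least $q/\ell$ vertex-disjoint trajectories from $A$ to $V\setminus U$. They form the plan.

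In the backward case, the tokens enter distinct nodes in each step. The links of $E_k$ that they cross in reverse thus have distinct transmitters, and Lemma 4.2 bounds the cost. ∎

**Proof of Theorem 5.1.** Consider one round.

*Step 1.* We have $\mathbb E\|u\|^2=\Psi$ and $\mathbb E\|u\|^4\le3\Psi^2$. By the Paley–Zygmund inequality, the first condition in (2) holds with probability at least $1/12$. By a Gaussian tail bound and a union bound, the second fails with probability at most $1/24$.

The Gaussian projection $u$ sums to zero, so subtracting a median does not decrease its norm. Hence $\|p\|^2\ge\Psi/4$.

The support of $p$ has at most $n/2$ nodes, and maximality of $k$ gives $|A_{k+1}|\le4|A_k|$. So $(A,U)$ is admissible.

Let $s_j=4^{-j}|A_j|$ and $\lambda=2^{-k}\max_ip_i$. Then $\|p\|^2\le4(\max_ip_i)^2\sum_js_j$. Since $s_k\ge s_0\ge1$ and $s_j\le4^{-j}n$, we have $\sum_js_j\le(\log_4n+3)s_k$. Therefore

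$$
|A|\lambda^2=\Omega(\Psi/\log n),\qquad |u_a-u_b|\ge\lambda/2\quad(a\in A,\ b\notin U). \tag{6}
$$

*Steps 2 and 3.* Let the supplied plan have $q$ tokens and cost $c$. Then $1\le c\le\Lambda'q/|A|\le\Lambda'$. Cancelling cycles preserves the occupied sets and does not increase the cost. At most $c\le n^2$ steps remain.

Over all steps, there are at most $n^3$ runs of $D$ consecutive tokens in a chain. Each run is kept with probability $2^{-D}\le1/(8n^3)$. At least half the tokens are kept with probability at least $1/2$. A draw therefore succeeds with probability at least $3/8$.

The chains of kept tokens are node-disjoint and are processed from the front. So the moves of each substep form a matching, and no token enters a node occupied by another kept token. By Lemma 4.2, the matrices of this round use at most $2Dc=O(c\log n)$ slots.

*Step 4.* An active card is never displaced by another card, so it follows its token for as long as it is active. A fresh card never moves.

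Consider a kept token whose final node is $b\notin U$. If its card is never paired, that card enters $b$ at some point. The card it finds there is not fresh, so the card named $b$ has already been paired.

Thus, for each kept token, either its own card or the card of its final node is paired. The final nodes are distinct, so each pair accounts for at most two tokens. At least $q/2$ tokens were kept, so there are at least $q/4$ pairs.

*Progress.* Values travel with their cards, and each card is paired at most once. Up to a permutation of the rows, the round therefore averages $r_a$ and $r_b$ for at least $q/4$ disjoint pairs with $a\in A$ and $b\notin U$. Each average lowers $\Psi$ by $\frac12\|r_a-r_b\|^2$. By (2) and (6), the total decrease is

$$
\Omega\Big(\frac{q\lambda^2}{\log n}\Big)\ \ge\ \Omega\Big(\frac{q\,\Psi}{|A|\log^2n}\Big)\ \ge\ \Omega\Big(\frac{c\,\Psi}{\Lambda'\log^2n}\Big).
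$$

Initially $\Psi=n-1$, and $\Psi>1/4$ before the last round. The costs $c$ of all earlier rounds thus sum to $O(\Lambda'\log^3n)$, and the last is at most $\Lambda'$. The block uses $O(\Lambda'\log^4n)$ slots. At termination, $\|\Phi-J\|\le\sqrt\Psi\le1/2$. ∎

**Proof of Theorem 3.3.**

*Upper bounds.* Let $2\le\kappa\le n$ and $\gamma=\kappa/(2n)$. Take an aggregation schedule for $V$ of length $\alpha$. It defines a rooted tree. Let $n_v$ be the size of the subtree at $v$.

A *sweep* first runs the schedule, with $v$ sending weight $\gamma n_v$, and the proportional share of $x_v$, to its parent. It then runs the schedule backward and returns the same weights. By Lemma 4.2 a sweep takes at most $2\alpha$ slots. Its weights stay in $[1-\gamma,\,1+\gamma n]\subseteq[1/2,\kappa]$ and return to $\mathbf 1$.

Apply a sweep to a zero-sum vector $x$. The energy $\sum_iw_iz_i^2$ never increases. When weights $\omega,\omega'$ with values $z,z'$ merge, it drops by

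$$
\Delta=\frac{\omega\omega'}{\omega+\omega'}(z-z')^2.
$$

The squared change of value on the side of weight $\omega$ is $\frac{\omega'}{\omega+\omega'}\cdot\frac{\Delta}{\omega}$.

In the forward phase, each side of a merge represents the group of nodes aggregated into it so far. A side representing $k$ nodes has weight between $\gamma k$ and $k$. For a node $v$, follow the merges of the groups that contain it, and let $h_v=\sum\omega'/(\omega+\omega')$ over these merges. Put $h=\max_vh_v$.

There is at most one such merge per slot, so $h\le\alpha$. A merge of a group of size $k$ with one of size $k'$ contributes at most $\frac{k'}{\gamma(k+k')}\le\frac1\gamma\ln\frac{k+k'}k$. These terms telescope, so also $h\le\gamma^{-1}\ln n$.

Let $z_r$ be the root's value after the forward phase. By Cauchy–Schwarz, $(x_v-z_r)^2\le h\sum\Delta/\omega$, summed over the merges of $v$. Summing over $v$,

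$$
\|x\|^2\le\sum_v(x_v-z_r)^2\le\frac{2h}\gamma\sum_{\text{merges}}\Delta .
$$

A sweep thus multiplies $\|x\|^2$ by at most $1-\gamma/(2h)$, and $O(h/\gamma)$ sweeps form a halving block. Lemma 4.1 gives $S^*_\kappa=O(\alpha hN/\gamma)$. The two estimates of $h$ yield the two upper bounds.

*Lower bound.* We may assume $n\ge4$, since otherwise $\alpha'=0$. Take a valid design of cost $S$ and the walks of Appendix A.1.

By Lemma A.2, the expected total number of steps is at most $nT/\beta$. Lemma A.3 with $A=U$ of size $\lfloor n/2\rfloor$ shows that it is at least $nT/12$. So $\beta\le12$, and $M:=\lceil128/\beta\rceil\le140/\beta$.

Call a walk *short* if it stops within $M$ steps. Walks with more than $M$ steps have mass at most $nT/128$. Expiring walks have mass at most $n/\beta\le nT/256$.

Let $\phi(X,Y)$ be the expected mass of short walks from $X$ to $Y$, divided by $T$. For $n/8\le|X|\le n/2$, Lemma A.3 gives

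$$
\phi(X,V\setminus X)\ge|X|/4-3n/256>|X|/8.
$$

Let $Z$ be a largest set, possibly empty, with $|Z|\le n/2$ and $\phi(Z,V\setminus Z)\le|Z|/8$. Then $|Z|<n/8$. By maximality, every nonempty $X$ disjoint from $Z$ with $|X|\le n/4$ satisfies

$$
\phi\big(X,V\setminus(X\cup Z)\big)>|X|/8.
$$

Start from $X=\{r\}$ for some $r\notin Z$. While $|X|\le n/4$, argue as for (3). Some realization has a window whose short walks from $X$ to $V\setminus(X\cup Z)$ have mass $q>0$, and whose cost is $c\le16Sq/(T|X|)$.

Put $\rho=q/(2M|X|)\le1/2$. At most mass $2M$ stops at any node within the window, so these walks reach at least $\rho|X|$ new nodes. Each new node has a time-respecting path into $X$ along the window's activated links. Add these nodes to $X$. This raises $\ln|X|$ by at least $\rho/2$, at cost $c\le32MS\rho/T$.

When $|X|$ first exceeds $n/4$, the total cost is at most $64MS\ln n/T=O(S\log n/N)$. Run the chosen windows in the reverse order of their selection. Every node of $X$ then has a time-respecting path to $r$.

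For every node other than $r$ that has such a path, keep only the first transmission of a path that starts as late as possible. Its receiver is $r$ or transmits later. This is an aggregation schedule, so $\alpha'=O(S\log n/N)$. ∎

**Proof of Theorem 4.4.** Take $A=U$. Each slot moves at most $\mathrm{cap}(U)$ tokens out of $U$, which gives $\Lambda\ge\Gamma$.

*Cells.* For a geometric network, tile the plane with squares of side $\min\{\delta,1\}/2$. Join two nonempty cells if some link connects them. This cell graph has bounded degree. Each cell is a clique, and two distinct transmitters in one cell cannot share a slot.

For a set $X$ of cells, let $n(X)$ count their nodes, and let $e(X)$ count the cell edges leaving $X$. The definition of $\Gamma$ gives

$$
e(X)\ge\min\{n(X),\,n-n(X)\}/\Gamma. \tag{7}
$$

Applied to subsets of a single cell, it also shows that each cell has at most $3\Gamma$ nodes.

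*Short paths.* Given an admissible $(A,U)$, choose $A'\subseteq V\setminus U$ with $|A'|=|A|$. Give each cell edge capacity $\lceil4\Gamma\rceil$. Pair $A$ with $A'$ arbitrarily. For each pair in turn, send one unit between their cells along a shortest residual path.

At every stage, the net flow out of $X$ has absolute value at most $\min\{n(X),n-n(X)\}\le\Gamma e(X)$. So at most $5/8$ of the edges of this cut are saturated in a given direction.

By (7), each further hop multiplies the node count of a residual ball by $1+\Omega(1/\Gamma)$, until that count exceeds $n/2$. This holds for both forward and backward balls. Every augmenting path therefore exists and has length $O(\Gamma\log n)$.

Decompose the final flow into $|A|$ simple cell paths that match $A$ to $A'$, discarding cycles. Their total length is $O(|A|\Gamma\log n)$. Keep the shorter half, which have length $O(\Gamma\log n)$. Each cell lies on $O(\Gamma)$ of them. Convert each into a path of $G$ with at most two nodes per cell.

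*Scheduling.* Start one token on each path after an independent uniform delay in $\{1,\dots,\lceil\Gamma\rceil\}$. The expected number of travelling tokens in a given cell at a given time is $O(1)$. By Chernoff and union bounds, with probability at least $1/2$ this number is $O(\log n)$ for all cells and times.

A link conflicts only with links whose transmitters lie in $O(1)$ nearby cells. Each of the $O(\Gamma\log n)$ steps therefore fits in $O(\log n)$ slots. Each node holds $O(\log n)$ tokens at any time, including at most one that is waiting or has arrived.

Lemma 4.3 yields a plan with $\Omega(|A|/\log n)$ tokens and cost $O(\Gamma\log^2n)$. Its ratio is $O(\Gamma\log^3n)$. The last claim follows from Theorem 3.1. ∎

**Proof of Corollary 6.1.** By Theorems 3.1, 3.3 and 4.4, it suffices to estimate the graph parameters for large $n$.

*Path.* This network is geometric, $\Gamma=\lfloor n/2\rfloor$, and both $\alpha$ and $\alpha'$ are $\Theta(n)$.

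*Windmill.* A union of $\lfloor m/2\rfloor$ cliques has capacity 1, so $\Lambda=\Omega(md)$. The diameter is 2, so moving a single token gives $\Lambda\le n$.

Aggregating within all cliques in parallel and then at the hub gives $\alpha\le m+d$. Conversely, each clique has at most one transmitter per slot, and the hub receives at most once per slot. Hence $\alpha'=\Omega(m+d)$.

*Clustered grid.* This network is geometric with $\delta=1/4$. A half-plane cut has capacity at most $m$, so $\Gamma=\Omega(md)$.

For $|U|\le n/2$, count the clusters that contain a node of $U$ with a neighbor outside $U$. Every partly filled cluster counts. If $k$ clusters are full, then $k\le m^2/2$, and the grid isoperimetric inequality shows that $\Omega(\sqrt k)$ of them count. A constant fraction of the counted clusters can transmit together. So $\mathrm{cap}(U)=\Omega(\sqrt{|U|/d})$ and $\Gamma=O(md)$.

Aggregating within clusters, then along rows, then along one column gives $\alpha=O(m+d)$. Distance, and the limit of one transmitter per cluster per slot, give $\alpha'=\Omega(m+d)$.

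*Binary tree.* A single link leaves the left subtree of the root, so $\Lambda\ge(n-1)/2$. Each level aggregates in two slots, so $\alpha\le2\log_2n$. For $2\le\kappa\le n$, Theorems 3.1 and 3.3 give

$$
\Omega(nN/\kappa)\le S^*_\kappa\le O(nN\log^2n/\kappa).
$$

For $\kappa<2$ the lower bound is unchanged, and Corollary 3.2 gives $S^*_\kappa\le S^*_{\rm sym}=O(\log^4n)\,S^*_2$. ∎
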